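# PAC Limits of 'Similarity Learning' IBL Algorithms with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instance-based learner *VS-CBR*, analysed by Griffiths and Bridge [7], chooses its feature weights without inspecting the negative examples that it stores. This paper determines how efficiently any learner with this property can learn monomials over $N$ variables, when its non-zero weights differ by a factor of at most $R$. With error and failure probability $1/N$, the optimal sample complexity is $N^{\tilde\Theta(\lambda)}$ for every $R\ge1$, where $\lambda=\lambda(N,R)$ is explicit and $\tilde\Theta$ hides powers of $\log\lambda$. The lower bound allows randomised weights and any selection of cases from the sample, and it holds even if only one variable is relevant. The upper bound is attained by starting *VS-CBR* from heavy-tailed random weights. It follows that such learners can have polynomial sample complexity if and only if $R=N^{\Omega(\log\log N)}$. For small fixed error and failure probability there is a threshold at $R=N$: this range requires more than quasi-polynomially many examples, whereas $O(N)$ examples suffice with $R=N^c$ for any fixed $c>1$.

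## 1 Introduction

An instance-based learning (IBL) algorithm that tunes its similarity measure has two tasks: choosing weights and collecting cases. Griffiths and Bridge [7] study these as separate *constituents* of *VS-CBR*, a learner for monomials due to Wess and Globig [14]. *VS-CBR* infers binary weights from the positive examples. Its idealisation *CB2* is simply given weight 1 on the relevant variables and 0 on the others. In neither algorithm do the negative cases influence the weights. We call such learners *decoupled*, and we ask how far this design can be improved.

The answer depends on the *range* $R$ of the weights, the ratio of the largest to the smallest non-zero weight. We prove lower and upper bounds that nearly match for every $R$. If $m^*$ is the best sample complexity of a decoupled learner when the error and failure probability are both $1/N$, they give the following table, where $c$ is fixed.

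| Range $R$ | $\log m^*$ | Tight up to powers of |
|---|---|---|
| $N^c$, $0\le c<1$ | $N^{1-c}$ | $\log N$ |
| $N$ | $2^{\sqrt{\log_2N}}$ | $\log N$ |
| $N^c$, $c>1$ | $(\log N)^{1+1/c}$ | $\log\log N$ |
| $N^{\Omega(\log\log N)}$ | $\Theta(\log N)$ | |

In particular, no decoupled learner with integer weights of $O(\log N)$ bits learns monomials from polynomially many examples. In contrast, binary weights suffice once they may be fitted to the stored negative cases.

The closest earlier work is [7], which compares hypothesis spaces and gives upper bounds on sample complexity for binary weights. The same authors examine fixed similarity measures in [6], and Langley and Iba [12] give an average-case analysis of unweighted nearest neighbour on conjunctions. Kohavi *et al.* [11] study experimentally the effect of restricting the available weights. The lower bounds of [8] and [3] concern the number of prototypes needed to *represent* a function, which is at most $N+1$ for a monomial. We know of no earlier trade-off between the range of the weights and sample complexity for these learners.

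Several of our tools have precedents. Random, nearly disjoint sets are used against the kernel Perceptron in [10]; we use such sets at all densities and combine the resulting constraints. Scaling coordinates by negative powers of exponential variables is familiar from sketching [2]. The conditioning step in Proposition 5 is in the spirit of Clarkson and Shor [5] and of the planting argument in [13].

## 2 Definitions

Throughout, $N$ exceeds a suitable absolute constant, $\ell=\ln N$, and $\log$ is to base 2. A description in $\{0,1\}^N$ is identified with a subset of $[N]=\{1,\dots,N\}$. As in [7], $M_N$ is the set of monomials and $M_{N,k}$ is the set of monomials with exactly $k$ literals.

For a weight vector $w\in[0,\infty)^N$, write $w(x)=\sum_{i\in x}w_i$. The distance between $x$ and $y$ is $w(x\triangle y)$. Given a case base $CB$, the hypothesis $h_{\langle CB,w\rangle}$ is 1 on $x$ iff some stored positive case is strictly nearer to $x$ than every stored negative case. This is the rule of [7], expressed by distance instead of similarity.

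We say that $S$ *covers* $x$ if
$$w(S\cap x)\ge w(S\setminus x).\tag{1}$$
This is equivalent to $w(x\triangle S)\le w(x)$. Hence, if $\emptyset$ is the only stored positive case, $x$ is classified as negative exactly when a stored negative case covers it.

**Definition 1. Sample Complexity.** A sample size $m$ *suffices* for a learner $L$ on a concept space $C$ if, for every $t\in C$ and every distribution, $L$ given $m$ independent examples has error less than $\epsilon$ with probability greater than $1-\delta$. The probability includes the learner's random choices. The least such $m$ is written $m_L(C,\delta,\epsilon)$.

**Definition 2. Decoupled Learner.** A learner is *decoupled* if it outputs $h_{\langle CB,w\rangle}$, where

- $w$ depends only on the positive examples, the sequence of labels and the learner's random choices;
- $CB$ is a subset of the training sample, selected in any way.

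The learner may know $C$, $\epsilon$ and $\delta$. It is *informed* if it is also told the target. It has *range $R$* if the ratio of any two non-zero weights is always at most $R$.

Thus *VS-CBR* is a decoupled learner of range 1, and *CB2* is an informed one.

**Definition 3. Trade-off Exponent.** For $\lambda\ge2$, let $\alpha(\lambda)$ be the unique $\alpha>0$ such that
$$(1+\lambda/\ell)^{-\alpha}+\lambda^{-\alpha}=1,\tag{2}$$
and let $F(\lambda)=N^{1+\alpha(\lambda)}/\lambda$. Then $\lambda(N,R)$ is the least $\lambda\ge2$ with $F(\lambda)\le R$.

Both $\alpha$ and $F$ are continuous and decreasing, and $F$ tends to 0, so this is well defined. We need two elementary properties.

**Proposition 4.** *Let $\lambda\ge2$ and $\alpha=\alpha(\lambda)$. Then*

*(a) $(1+\lambda/\ell)^\alpha\le2\le\lambda^\alpha\le2\ell$;*

*(b) $\alpha(2\lambda^{1+\eta})\le\alpha/(1+\eta)$ for $0\le\eta\le1$.*

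*Proof.* Put $y=\lambda/\ell$. Since $1+y\le\lambda$, the first term of (2) is at least $1/2$ and the second is at most $1/2$. Also $(1+y)^\ell\ge\lambda$, so $(1+y)^{-\alpha}\le2^{-1/\ell}\le1-1/(2\ell)$. With (2), this proves (a).

For (b), put $\lambda'=2\lambda^{1+\eta}$. We have $(1+y)^{1+\eta}\le1+2y(1+y)^\eta\le1+\lambda'/\ell$. So the left side of (2), evaluated at $\lambda'$ and $\alpha/(1+\eta)$, is at most 1. ∎

## 3 Instance-Based Learning Algorithm *RW-CBR*

```
forall 1 ≤ j ≤ N draw w_j independently from W
set CB = ∅
for each example (x, label) do
    if label = 0 then add (x,0) to CB
    else if CB has no positive case then
        set prototype = x and add (x,1) to CB
    else
        forall j on which x and prototype differ set w_j = 0
RETURN h_⟨CB,w⟩
```

**Fig. 1.** ***RW-CBR*** **Learning Algorithm.** $W$ is a distribution on the positive reals.

Our upper bounds use the random-weight learner in Figure 1. It differs from *VS-CBR* only in its first line, where *VS-CBR* sets every weight to 1. Three features matter below.

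- It is decoupled, and its range is at most the ratio of the extreme values of $W$.
- The set of *surviving* bits, whose weights remain non-zero, does not depend on the initial weights.
- Every relevant bit survives, so every negative instance differs from the prototype on a surviving bit.

## 4 Direct Analysis of *RW-CBR*

A case covers $x$ if it shares a few heavy bits with $x$ and its other bits happen to be light. We first turn this observation into a distribution-free bound.

Given the initial weights $w$, call a non-empty set $x$ *$(n,\pi)$-good* if it has a *witness*. This is a set $H\subseteq x$ with $1\le|H|\le n$, such that a sum of $|x|-|H|$ fresh independent draws from $W$ is at most $w(H)$ with probability at least $\pi$.

**Proposition 5.** *Suppose that each non-empty $x\subseteq[N]$ is $(n,\pi)$-good with probability at least $1-\beta$. Then, for every monomial target and every distribution, the expected error of RW-CBR after $m$ examples is at most*
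$$\beta+\frac{2N^n}{\pi(m+1)}.$$

*Proof.* Draw $m+1$ examples and use the last as a test.

A positive test is misclassified only if there is no other positive example, or if it differs from all the other positives on a bit where they agree. When there are at least three positives, each bit singles out at most one of them in this way. Hence at most $N$ of the $m+1$ examples have the stated property. By symmetry, positive tests contribute at most $N/(m+1)$.

Now condition on all the labels and on the positive examples. Suppose that the test is one of $j$ negative examples. If there are no positives, it is classified correctly. Otherwise, replace each negative example by the set of surviving bits on which it differs from the prototype. These $j$ sets are non-empty, independent and identically distributed, and independent of the initial weights. The test set $x$ is misclassified iff no training set covers it.

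Fix $H$ with $1\le|H|\le n$. Let $E_H$ be the event that $H$ is a witness for $x$ and that no training set $S\supseteq H$ has $w(S\setminus x)\le w(H)$. By (1), if $x$ is good and uncovered then some $E_H$ occurs.

Call a set $S$ *light* if $S\supseteq H$ and $w(S\setminus H)\le w(H)$. Once the $j$ sets are fixed, $E_H$ does not depend on the weights in $x\setminus H$. Therefore, given $E_H$, the set $x$ is light with probability at least $\pi$. On $E_H$ no training set is light, because $S\setminus x\subseteq S\setminus H$. By symmetry,
$$\pi\Pr(E_H)\le\Pr(\text{the test is the only light one of the $j$ sets})\le1/j.$$
There are at most $N^n$ choices of $H$. Finally, symmetry of the labels shows that the variable equal to $1/j$ for a negative test, and to 0 otherwise, has mean at most $1/(m+1)$. Negative tests thus contribute at most $\beta+N^n/(\pi(m+1))$. ∎

It remains to find a distribution $W$ under which sets of every size are likely to be good.

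**Theorem 6.** *Let $R\ge1$ and $\lambda=\lambda(N,R)$. There is a distribution $W$, depending only on $N$ and $R$, for which RW-CBR has range $R$ and, for all $0<\epsilon,\delta<1$,*
$$m_{RW\text{-}CBR}(M_N,\delta,\epsilon)\le\left(\frac N{\epsilon\delta}\right)^{O(\lambda\log^7\lambda)}.$$

*Proof.* Put
$$\Lambda=4\lambda,\qquad d=\log\Lambda\ge3,\qquad\alpha=\alpha(\Lambda),\qquad g=5d^5\Lambda,\qquad A=R\ell^{-1-\alpha}.$$
Proposition 4(a) gives $\alpha\ge1/d$. Let $W$ be the law of $\varphi(\tau)$, where the *clock* $\tau$ is exponential with mean 1 and
$$\varphi(\tau)=\begin{cases}A&\text{if }\tau\le g/N,\\ \min(\tau,\ell)^{-1-\alpha}&\text{otherwise.}\end{cases}$$

*The range.* Proposition 4(b), with $\eta=1/\log\lambda$, gives $\alpha(\lambda)\ge\alpha+\alpha/d$. Hence $R\ge4N^{1+\alpha+\alpha/d}/\Lambda$.

We also have $\ell^{1+\alpha}\le4d^4N^{\alpha/d}$. For $\alpha\le1$ this follows from $N^{\alpha/d}\ge e^{\ell/d^2}\ge\ell^2/(2d^4)$. For $\alpha>1$, Proposition 4(a) gives $\Lambda\le2\ell$, so $N^{1/d}\ge\ell^2$ for large $N$, and it follows again. Therefore
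$$A\ge\frac{N^{1+\alpha}}{d^4\Lambda}=\frac{5dN^{1+\alpha}}g\ge(2N/g)^{1+\alpha}.\tag{3}$$
So $\varphi$ is non-increasing with values in $[A/R,A]$, and $\varphi(\tau)\ge\tau^{-1-\alpha}$ whenever $\tau\ge g/(2N)$.

*Good sets.* Put
$$K=\ln\frac{2N}{\epsilon\delta},\quad Q=1+dK,\quad n_0=\lceil gQ/\ell\rceil,\quad n=\lceil dn_0\rceil,\quad\pi=\frac{e^{-gQ}}{2d}.$$
Note that $n_0\ge g$. We show that a set $x$ of size $s\ge1$ is $(n,\pi)$-good with probability at least $1-e^{-K}$. If $s\le n$, then $x$ is its own witness. Otherwise let $H$ consist of the $n_0$ bits of $x$ with the smallest clocks. We compare both $w(H)$ and a fresh sum with
$$B=\frac{s^{1+\alpha}}\alpha(50\Lambda Q)^{-\alpha}.$$

*The witness is heavy.* By memorylessness, the $j$-th smallest clock is $\tau_{(j)}=\sum_{i\le j}E_i/(s-i+1)$, where the $E_i$ are independent exponentials of mean 1. Write $\Gamma_j=E_1+\dots+E_j$. The sequence $(1-1/d)^je^{\Gamma_j/d}$ is a non-negative martingale of mean 1. By the maximal inequality, with probability at least $1-e^{-K}$ we have $\Gamma_j\le dK+j/(1-1/d)$ for all $j$.

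Assume this event and put $\kappa=(1-1/d)^{-2}$. Since $n_0\le s/d$, we get $\tau_{(j)}\le\kappa(dK+j)/s$ for $j\le n_0$. Hence
$$w(H)\ge\frac s\kappa\int_{y_1}^{y_2}\varphi(y)\,dy,\qquad y_1=\frac{\kappa Q}s,\quad y_2=\frac{\kappa(Q+n_0)}s\ge\frac gN.$$
Here $\kappa\le9/4$ and $\kappa\le e^{3/d}\le e^{3\alpha}$, so $\kappa^{1+\alpha}\le50^\alpha$.

If $y_1\le g/(2N)$, then (3) gives
$$w(H)\ge\frac{sAg}{2\kappa N}\ge ds^{1+\alpha}\ge B.$$
Otherwise $\varphi(y)\ge y^{-1-\alpha}$ throughout the integral. Using $n_0/Q\ge\Lambda/\ell$ and (2),
$$w(H)\ge\frac{s^{1+\alpha}}{\alpha\kappa^{1+\alpha}Q^\alpha}\left(1-(1+\Lambda/\ell)^{-\alpha}\right)=\frac{s^{1+\alpha}}{\alpha\kappa^{1+\alpha}(\Lambda Q)^\alpha}\ge B.$$

*A fresh sum can be light.* Let $v=gQ/s$, so that $g/N<v\le\ell$. With probability $e^{-gQ}$, all of $s$ fresh clocks exceed $v$. Given this, each clock has density at most 1 on $(v,\infty)$, so each weight has mean at most
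$$v^{-\alpha}/\alpha+\ell^{-1-\alpha}\le(1+1/\alpha)v^{-\alpha}.\tag{4}$$
As $1+\alpha\le e^\alpha$ and $g\ge50e^2\Lambda$, their sum has conditional mean at most $e^{-\alpha}B$. By Markov's inequality, it is at most $B$ with conditional probability at least $1-e^{-\alpha}\ge1/(2d)$. So $H$ is a witness whenever $w(H)\ge B$.

*Conclusion.* By Proposition 5, the expected error is less than $\epsilon\delta$ once $m\ge8dN^ne^{gQ}/(\epsilon\delta)$. Such an $m$ suffices, by Markov's inequality. The logarithm of this threshold is $O(dgQ)=O(d^7\Lambda K)$. ∎

When $\epsilon$ and $\delta$ are fixed and the range is a power of $N$ greater than the first, a single bit is enough for a witness.

**Proposition 7.** *For fixed $c>1$ and fixed $0<\epsilon,\delta<1$, RW-CBR with a suitable $W$ has range $N^c$ and sample complexity $O(N)$ on $M_N$.*

*Proof.* Put $\alpha=(c-1)/2$ and $K=\ln(3/(\epsilon\delta))$. Clip each clock to $[1/N,\ell]$ and raise it to the power $-1-\alpha$. Choose a constant $J\ge1$ with $(1+1/\alpha)J^{-\alpha}\le K^{-1-\alpha}/2$. For large $N$ we have $\ell\ge J$, and the range is $(N\ell)^{1+\alpha}\le N^c$.

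With probability $1-e^{-K}$, a set of size $s$ contains a clock of at most $K/s$, and hence a weight of at least $(s/K)^{1+\alpha}$. With probability $e^{-J}$, all of $s$ fresh clocks exceed $v=J/s$. In that case, by (4), their weights have expected sum at most $(s/K)^{1+\alpha}/2$. Proposition 5 therefore applies with $n=1$, $\pi=e^{-J}/2$ and $\beta=\epsilon\delta/3$, and Markov's inequality completes the proof. ∎

## 5 Constituent Analysis of Decoupled Learners

Our main result is that no decoupled learner can substantially improve the exponent in Theorem 6.

**Theorem 8.** *Let $0<\gamma\le10^{-3}$, $0<\delta\le\gamma$ and $1/N\le\epsilon\le\gamma^4$. Let $L$ be a decoupled learner of range $R$, and put $\lambda=\lambda(N,R)$. Then, for every $1\le k\le N$,*
$$m_L(M_{N,k},\delta,\epsilon)\ge(1/\epsilon)^{\max\{1,\ \gamma^{30}\lambda^{1-25\gamma}\}}.$$
*For $k=N$ the bound also holds for informed learners.*

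The proof treats the constituents in turn.

1. If a small case base is to cover random sets of a given density, the weights must satisfy a certain inequality.
2. The weights are chosen without knowing the density, so they must satisfy most of these inequalities at once. This forces a large range.

### 5.1 Populating the Case Base

Suppose that $m$ suffices. For each $z\in[N]$, let $t_z$ be a conjunction of $k$ negated variables, one of which is variable $z$. Then $\emptyset$ is positive and every set containing $z$ is negative. For $k=N$ all the $t_z$ coincide, so being informed makes no difference below.

First give $\{z\}$ probability $\epsilon$ and $\emptyset$ probability $1-\epsilon$. If $m\le1/\epsilon$, then with probability at least $1/4$ no negative example appears. The hypothesis is then constant and has error at least $\epsilon$. Hence $m=(1/\epsilon)^r$ for some $r>1$. Put
$$K=\tfrac16\ln(1/\epsilon),\qquad\rho=48r/\gamma^2,\qquad a_0=K/\gamma^6.$$
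Then $1\le K\le\ell/6$ and
$$\gamma^2\rho K/4=2\ln m.\tag{5}$$

Every remaining distribution in the proof gives probability $1/2$ to $\emptyset$ and probability $1/2$ to sets containing $z$. Since $L$ is decoupled, **$w$ has the same law in all these problems**. Given $w$ and the labels, the negative examples are still independent draws from the negative part of the distribution.

Scale $w$ so that its non-zero entries lie in $[1,R]$, and call it *wide* if it has at least $N/2$ of them. When the negative part is concentrated on $\{z\}$, the choice $w_z=0$ gives error $1/2$. So $\Pr(w_z=0)\le\gamma$ for every $z$, and by Markov's inequality
$$\Pr(w\text{ is not wide})\le2\gamma.\tag{6}$$

For wide $w$, list the weights as $v_1\ge\dots\ge v_N$ and define the tail sum
$$T(a)=\int_a^Nv_{\lceil y\rceil}\,dy.$$
It is non-increasing, and $T(N/4)\ge N/4$. A *scale* is a real number $a$ with $a_0\le a\le N/(4\rho)$. For a scale $a$, put
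$$p=K/a\le\gamma^6,\qquad b=a+\frac{\gamma\rho a}{\ln(1/p)}.$$
Since $a\ge\ln(1/p)\ge1$ and $\gamma\rho\ge1$, we have $a+1\le b\le2\gamma\rho a$. Say that $w$ *passes* at $a$ if
$$T(a)\ge T(b)+(1-6\gamma)T(\rho a).\tag{7}$$

To interpret (7), consider a random set of density $p$ that misses the $a$ heaviest bits. A stored case can share with it a weight of about $p(T(a)-T(b))$, but must carry a further weight of about $pT(\rho a)$. The next result makes this precise.

**Proposition 9.** *For each scale $a$, the probability that $w$ is wide and does not pass at $a$ is at most $4\gamma$.*

*Proof.* A *$p$-random* set contains each bit independently with probability $p$. Choose $z$ uniformly, use the target $t_z$, and let the negative examples be $S\cup\{z\}$ with $S$ $p$-random. Note that $z$ is independent of $w$. Fix a wide $w$ that does not pass at $a$. It is enough to show that $L$ then has error at least $\epsilon$ with conditional probability at least $1/4$.

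Number the bits in decreasing order of weight. Write $\Delta=T(a)-T(b)$ and $Y=T(\rho a)$, so that $0<\Delta<(1-6\gamma)Y$.

Let $X$ be the family of sets $x$ that contain no bit $i<a+1$ and satisfy $w(x\cap[1,b])\le(1+\gamma)p\Delta$. The bits with $a+1\le i\le b$ have total weight at most $\Delta$. By Markov's inequality, a $p$-random set lies in $X$ with probability at least
$$(1-p)^{2a}\frac\gamma{1+\gamma}\ge\frac\gamma2e^{-3K}=\frac\gamma2\sqrt\epsilon\ge4\epsilon.\tag{8}$$
Let $x$ be $p$-random conditioned on $X$, and let $S$ be an independent $p$-random set. The conditioning does not affect the bits $i>b$.

*The shared weight is small.* Every bit $i>b$ has weight at most $\omega=\Delta/(b-a)$, and these bits have total weight at most $\rho a\omega+Y$. Let $V$ be the weight of those that lie in $S\cap x$, and put $\theta=\ln(1/p)/(2\omega)$. By convexity, $e^{\theta v_i}-1\le p^{-1/2}v_i/\omega$ for $i>b$. Hence
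$$\mathbb E\,e^{\theta V}\le\exp\big(p^{3/2}(\rho a+Y/\omega)\big).$$
By (5), $p^{3/2}\rho a\le\gamma^3\rho K\le2\ln m$. So, except with probability $m^{-2}$,
$$V\le\frac{8\omega\ln m+2p^{3/2}Y}{\ln(1/p)}\le\gamma p\Delta+\gamma pY,$$
where the last step uses (5) and the definition of $b$. In that case
$$w(S\cap x)\le(1+2\gamma)p\Delta+\gamma pY<(1-3\gamma)pY.\tag{9}$$

*The unshared weight is large.* Put $\omega'=v_{\lceil\rho a\rceil}\ge1$. Let $V'$ be the sum of $\min(v_i,\omega')$ over the bits $i>b$ in $S\setminus x$. This is a sum of independent variables in $[0,\omega']$, with
$$\mathbb EV'\ge p(1-p)\big((\rho a-b)\omega'+Y\big)\ge\rho K\omega'/2+(1-p)pY.$$
The Chernoff bound and (5) give
$$\Pr\big(V'\le(1-\gamma)\mathbb EV'\big)\le\exp\big(-\gamma^2\mathbb EV'/(2\omega')\big)\le m^{-2}.$$
Outside this event,
$$w(S\setminus x)\ge(1-2\gamma)pY.\tag{10}$$

*The error is large.* With probability at least $1/2$, bit $z$ has position greater than $N/2$. Then $Y\ge Nw_z/4\ge\rho aw_z$, so $2w_z\le2pY/(\rho K)\le\gamma pY$. Adding $z$ to both sets lowers $w(S\setminus x)-w(S\cap x)$ by at most $2w_z$. By (9) and (10), $S\cup\{z\}$ therefore covers $x\cup\{z\}$ with probability at most $2m^{-2}$.

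For such $z$, the probability that some training example covers $x\cup\{z\}$, counting negative examples only, is at most $2/m\le1/4$. So, with probability at least $1/2$ over the sample, $x\cup\{z\}$ is uncovered for at least half of the mass of $X$. If $\emptyset$ is stored, (8) then gives error at least $\frac12\cdot\frac12\cdot4\epsilon=\epsilon$, whichever negative cases are kept. If $\emptyset$ is not stored, the error is $1/2$. ∎

### 5.2 Choosing the Similarity Measure

If (7) held at every scale, it would be a recurrence for $T$ with a characteristic equation close to (2). A randomised learner may violate it at some scales. We deal with this by taking logarithms and averaging.

*Proof of Theorem 8.* Put $\alpha=\alpha(\rho)$ and $Z=(1-9\gamma)\ell-\ln(4\rho^2a_0)$. We first prove that
$$R\ge\frac N{8\rho a_0}\,e^{(1-7\gamma)\alpha Z}.\tag{11}$$
If there are no scales, then $N<4\rho a_0$ and $Z<0$, and (11) follows from $R\ge1$.

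Otherwise the values $u$ for which $e^u$ is a scale form an interval of length at most $\ell$. By Proposition 9 and Markov's inequality, the probability that $w$ is wide and fails on a set of $u$ of measure more than $8\gamma\ell$ is at most $1/2$. Using (6), and Proposition 9 at $a_0$, we can therefore fix a wide $w$ that passes at $a_0$ and fails on a set of $u$ of measure at most $8\gamma\ell$.

Passing at $a_0$ gives
$$\rho a_0R\ge T(a_0)-T(b)\ge T(\rho a_0)/2.\tag{12}$$
Since $T(\rho a_0)\ge N/4$, this proves (11) when $Z\le0$. So suppose that $Z>0$, and put
$$u_0=\ln(\rho a_0)+\gamma\ell,\qquad u_1=\ln\frac N{4\rho},\qquad G(u)=\ln T(e^u).$$
Then $u_1-u_0=Z+8\gamma\ell$, so $w$ passes on a subset of $[u_0,u_1]$ of measure at least $Z$. On this interval $\ln(1/p)\ge\gamma\ell$, so $b\le(1+\rho/\ell)a$.

Let $\beta_1=\ln(1+\rho/\ell)$, $\beta_2=\ln\rho$ and $q_i=e^{-\alpha\beta_i}$. Then $\beta_1\le\beta_2$, and (2) gives $q_1+q_2=1$ and $q_2\le1/2$. The entropy
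$$\mathcal H=-q_1\ln q_1-q_2\ln q_2=\alpha(q_1\beta_1+q_2\beta_2)$$
is at least $q_2$, by concavity. Define
$$\psi(u)=G(u)-q_1G(u+\beta_1)-q_2G(u+\beta_2).$$
As $G$ is non-increasing, $\psi\ge0$ on $[u_0,u_1]$. Where $w$ passes, apply the inequality $\ln(y_1+y_2)\ge q_1\ln(y_1/q_1)+q_2\ln(y_2/q_2)$ to (7). This gives
$$\psi(u)\ge\mathcal H+q_2\ln(1-6\gamma)\ge(1-7\gamma)\mathcal H.$$
On the other hand, $u_1+\beta_i\le\ln(N/4)$, so for $i=1,2$,
$$\int_{u_0}^{u_1}\big(G(u)-G(u+\beta_i)\big)\,du=\int_{u_0}^{u_0+\beta_i}G-\int_{u_1}^{u_1+\beta_i}G\le\beta_i\big(G(u_0)-\ln(N/4)\big).$$
Integrating $\psi$ therefore yields
$$(1-7\gamma)\mathcal HZ\le\frac{\mathcal H}\alpha\big(G(u_0)-\ln(N/4)\big).$$
Since $T(\rho a_0)\ge e^{G(u_0)}$, inequality (11) follows from (12).

It remains to simplify (11). We have $4a_0\le\gamma^{-6}\ell\le\rho^3\ell$ and $\ell\le\gamma^{-1}N^\gamma\le\rho N^\gamma$. Proposition 4(a) then gives $(4\rho^2a_0)^\alpha\le(2\ell)^6N^{\gamma\alpha}$, so
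$$R\ge\frac{\gamma^6N^{1+(1-17\gamma)\alpha}}{\rho\,(2\ell)^7}.$$
Also $\alpha\ln\rho\ge\ln2$, so $2\ell\le3(\ln\rho)(\alpha\ell)\le\gamma^{-3}\rho^\gamma N^{\gamma\alpha}$. Hence
$$R\ge\gamma^{27}\rho^{-1-7\gamma}N^{1+(1-24\gamma)\alpha}.$$
Put $\rho'=\gamma^{-27}\rho^{1+25\gamma}$. By Proposition 4(b) and $\gamma\le10^{-3}$,
$$\alpha(\rho')\le\alpha/(1+25\gamma)\le(1-24\gamma)\alpha.$$
So $F(\rho')\le R$, which means that $\lambda\le\rho'$. Thus $\rho\ge\gamma^{27}\lambda^{1-25\gamma}$, and $r=\gamma^2\rho/48\ge\gamma^{30}\lambda^{1-25\gamma}$. ∎

We can now read off the results announced in Section 1.

**Corollary 10.** *Let $m^*$ be the least value of $m_L(M_N,1/N,1/N)$ over decoupled learners of range $R$, and put $\lambda=\lambda(N,R)$. Then*
$$\Omega(\lambda/\log^{30}\lambda)\le\frac{\ln m^*}{\ln N}\le O(\lambda\log^7\lambda).\tag{13}$$
*As $N\to\infty$ with $c$ fixed:*

*(a) if $R=N^c$ and $0\le c<1$, then $\lambda=\Theta(N^{1-c})$;*

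*(b) if $R=N$, then $2^{\sqrt{\log N}}\le\lambda\le\ell\,2^{\sqrt{\log N}}$;*

*(c) if $R=N^c$ and $c>1$, then $\lambda\sim(\ell/(c-1))^{1/c}$.*

*Moreover, some decoupled learner of range $R(N)$ has sample complexity on $M_N$ polynomial in $N$, $1/\epsilon$ and $1/\delta$ if and only if $R(N)=N^{\Omega(\log\log N)}$.*

*Proof.* For fixed $\lambda\ge2$, equation (2) gives $\lambda^{-\alpha}\le\alpha\lambda/\ell$. Together with $\lambda^\alpha\le2\ell$, this shows that $\alpha(\lambda)\sim\ln\ell/\ln\lambda$. So $\lambda(N,R)$ is bounded iff $\ln R=\Omega(\ell\ln\ell)$. The last assertion now follows from Theorem 6, and from Theorem 8 with $\gamma=\delta=10^{-3}$ and $\epsilon=1/N$. It also follows that in (a)–(c) we have $\lambda\to\infty$ and $F(\lambda)=R$.

In (a), $\lambda=N^{1-c+\alpha}\ge N^{1-c}$, and Proposition 4(a) gives $\alpha=O(1/\ell)$.

In (b), $\alpha=\ln\lambda/\ell$. Proposition 4(a) gives $\ln\lambda\,(\ln\lambda-\ln\ell)\le\ell\ln2\le\ln^2\lambda$, which implies the stated bounds.

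In (c), $\alpha=c-1+\ln\lambda/\ell$. Since $\lambda^\alpha\le2\ell$, we have $\ln\lambda=O(\ln\ell)$, so $\alpha\to c-1$ and $\lambda^\alpha\sim\lambda^{c-1}$. Equation (2) now gives $\lambda/\ell\to0$ and $\lambda^{1-c}\sim(c-1)\lambda/\ell$.

Finally, (13) follows from Theorems 6 and 8 with $\gamma=\min(10^{-3},1/\ln\lambda)$. The condition $1/N\le\gamma^4$ holds because $\lambda\le\lambda(N,1)=O(N)$. ∎

Theorem 8 also applies at fixed accuracy. For fixed $\epsilon\le10^{-12}$ and $\delta\le10^{-3}$, part (b) shows that a decoupled learner of range $N$ needs $\exp\big(2^{(0.975-o(1))\sqrt{\log N}}\big)$ examples. This exceeds every quasi-polynomial. With range $N^{1.01}$, Proposition 7 needs only $O(N)$.

### 5.3 Coupling the Constituents

One might instead tune the weights on a separate sample that includes negative examples. For ranges $N^c$ with $c<1$ this still leaves a bound of $\exp(\Omega(N^{1-c}))$, provided that the learner keeps all its negative cases, as *VS-CBR* does.

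**Proposition 11.** *Suppose that weights of range $R$ are chosen independently of the training sample, possibly with full knowledge of the target and the distribution. Suppose also that the case base is a subset of the sample containing every negative example. If $m$ suffices on $M_{N,N}$ with $\epsilon\le1/8$ and $\delta\le1/9$, then $m+1>\frac14e^{N/(256R)}$.*

*Proof.* Let $\emptyset$ be the only positive instance. Draw $\emptyset$ with probability $1/2$, a uniform singleton with probability $1/(4m)$, and a $\frac14$-random set otherwise. Fix $w$, with non-zero entries in $[1,R]$.

If $w$ is not wide, a singleton of weight zero is stored with probability at least $1-e^{-1/8}>1/9$. It covers every set, so the error is at least $1/2$.

If $w$ is wide, let $S$ and $x$ be independent $\frac14$-random sets. Then $w(S\setminus x)-w(S\cap x)$ is a sum of independent terms in $[-w_i,w_i]$, with mean $w([N])/8$. By Hoeffding's inequality, $S$ covers $x$ with probability at most
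$$\exp\Big(-\frac{w([N])^2}{128\sum_iw_i^2}\Big)\le e^{-N/(256R)}=\xi.$$
Also $\Pr(x=\emptyset)\le\xi$. Suppose that $(m+1)\xi\le1/4$. With probability at least $1/2$, at least half the mass of the third component is negative and is covered by no example drawn from that component. With probability at least $3/4$, the singleton component is never used. So the error is at least $1/8$ with probability at least $1/4$. ∎

The position changes completely when the weights are fitted to the stored cases themselves. The following is the familiar idea of choosing a minimal consistent feature set [9] [1]. We include it to show that Theorem 8 needs the decoupling assumption.

**Proposition 12.** *There is an IBL algorithm with binary weights, which depend on the negative cases, whose sample complexity on $M_N$ is $O((N+\log(1/\delta))/\epsilon)$.*

*Proof.* Run *VS-CBR*. If there is no prototype, the hypothesis is identically 0 and is consistent. Otherwise set further weights to zero, one at a time, for as long as this can be done while keeping every negative case at positive distance from the prototype.

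Afterwards, for each remaining bit, some negative case differs from the prototype on that remaining bit alone. By (1), the hypothesis is the monomial that requires agreement with the prototype on all remaining bits. It is consistent and is one of at most $3^N+1$ concepts, so the bound for consistent learners with finite hypothesis spaces [4, Thm 2.2] applies. ∎

## 6 Conclusions

Section 4 showed that changing only the initial weights of *VS-CBR* gives sample complexity $(N/(\epsilon\delta))^{\tilde O(\lambda(N,R))}$. Section 5 showed that no decoupled learner of the same range can improve this exponent by more than a power of its logarithm. Two points follow for the programme of [7].

1. Having few relevant variables does not make the distribution-free problem easy for a decoupled learner that must discover the target. Theorem 8 is the same for $M_{N,1}$ as for $M_{N,N}$. This is compatible with the inclusions between hypothesis spaces in [7], and with good behaviour under particular distributions.
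2. Keeping the constituents independent has a cost, which must be paid either in examples or in the range of the weights. Polynomial sample complexity needs range $N^{\Omega(\log\log N)}$ for decoupled learners, and only range 1 for coupled ones.

We have not optimised the constants or the powers of $\log\lambda$ in (13). Further work might determine the exponent to within a constant factor, or find the corresponding trade-off when several neighbours vote.
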